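# The Price of Co-clustering from Fingerprints: Sharp Worst-Case Thresholds at 2 and 1+√2

Claude

*Autonomous unpublished manuscript*

## Abstract

Malware triage systems compress each sample into a fingerprint, then co-cluster the fingerprints to find families and the features behind them. We determine how good those families can be in the worst case. Samples are fingerprinted separately with shared randomness, the decoder has unlimited time, and its families are scored with the best matching feature groups.

The answer is a sharp threshold $\tau$ on the approximation ratio. It equals $1+\sqrt2$ for homogeneity cost and $2$ for entropy and squared-error cost. Every fixed ratio above $\tau$ is achieved by fingerprints of polylogarithmic length, for all numbers of clusters at once. Every fixed ratio below $\tau$ requires length linear in the number of features, already for constant numbers of samples and clusters.

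For homogeneity and squared error we also treat corpora with noise rate at least $\eta$. There, for a fixed number of feature groups, ratios strictly between $1$ and $\tau$ can be achieved with about $1/\eta$ bits, and this is necessary in general.

### Categories and Subject Descriptors
F.2.2 [Analysis of Algorithms and Problem Complexity]: Nonnumerical Algorithms and Problems

### General Terms
Algorithms, Security, Theory

## 1. INTRODUCTION

An analyst facing a large malware corpus needs to know which samples belong together and what they share. Clustering answers the first question. Co-clustering addresses both: it groups the rows (samples) and columns (features) of a binary matrix so that the resulting blocks are nearly constant.

The matrix is too large to keep, so the BitShred system of Jang, Brumley and Venkataraman [11] co-clusters short fingerprints of its rows. Its authors argue that clustering the two sides one after the other can mislead. They also argue that fingerprints retain enough structure to cluster them jointly. Their theorem, however, concerns the Jaccard similarity of two samples. It leaves open whether the advantage of joint clustering survives hashing, for their fingerprint or any other.

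In this paper, we answer this question for worst-case approximation. Clustering the two sides separately loses at most a constant factor $\tau$ [17]. We show that fingerprints of polylogarithmic length come arbitrarily close to this guarantee. We then show that improving on it by any fixed amount requires a constant fraction of the uncompressed row.

| Cost | Threshold $\tau$ | Bits for ratio $\tau+\varepsilon$ | Bits for ratio $\tau-\varepsilon$ |
|---|---|---|---|
| Homogeneity | $1+\sqrt2$ | $O(\lambda^3/\varepsilon^6)$ | $\Omega_\varepsilon(U)$ |
| Squared error | $2$ | $O(\lambda^3/\varepsilon^6)$ | $\Omega_\varepsilon(U)$ |
| Entropy | $2$ | $\lambda^{O(1/\varepsilon)}$ | $\Omega_\varepsilon(U)$ |

*Table 1: Worst-case fingerprint length for $s$ samples and $U$ possible features, where $\lambda=\log_2(4sU)$.*

**Contributions.** Our main contribution is the threshold in Table 1. For the upper bound we build fingerprints that approximate the internal variation of all $2^s$ sets of samples simultaneously (Theorem 1). The lower bound applies to every fingerprint and every decoder. It persists if the decoder may use any constant factor more clusters of both kinds (Theorem 2). For homogeneity and squared error, we then identify the noise rate as the quantity that governs the cost of going below the threshold (Theorem 3).

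## 2. THE MODEL, THE CORE IDEA, AND EARLIER APPROACHES

### 2.1 Co-clustering & Fingerprints

A corpus is a list of $s$ samples, each a subset of $[U]$, with repetitions allowed. We view it as an $s\times U$ binary matrix. A set of $g$ entries, of which a fraction $p$ are ones, has cost $g\varphi(p)$. We consider three choices of $\varphi$:

- **Homogeneity:** $\varphi(p)=\min(p,1-p)$. This counts the minority entries, as in [11].
- **Squared error:** $\varphi(p)=p(1-p)$, as in Hartigan's formulation [9].
- **Entropy:** $\varphi$ is the binary entropy in bits. This is the data-coding cost in cross-associations [3], the method that BitShred adapts.

Each $\varphi$ is continuous, concave and symmetric about $1/2$. Each has $\varphi(0)=0$ and $p(1-p)\le\varphi(p)\le1$. By concavity, *splitting a set of entries never increases its total cost*.

For a partition $P$ of the rows and a partition $Q$ of the columns, $\mathrm{cost}(P,Q)$ is the total cost of the blocks. Define

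$$\mathrm{cost}_\ell(P)=\min_{|Q|\le\ell}\mathrm{cost}(P,Q),\qquad \mathrm{OPT}_{k,\ell}=\min_{|P|\le k}\mathrm{cost}_\ell(P).$$

A *fingerprint scheme* maps each sample to $m$ bits without seeing the other samples. It may use the sample's index, private randomness and shared randomness. A decoder sees the fingerprints and the shared randomness, and outputs $P$. Its ratio is $\mathrm{cost}_\ell(P)/\mathrm{OPT}_{k,\ell}$.

We grant the best $Q$ for free because short fingerprints cannot label every feature. Our lower bound therefore does not come from the size of the output.

### 2.2 Where the Threshold Comes From

Consider a block whose entries are the AND of a row bit and a column bit, each of density $\rho$. Scoring each row separately costs $\rho\varphi(\rho)$ per entry, and so does scoring each column separately. Scoring the block as a whole costs $\varphi(\rho^2)$. For all three costs,

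$$\tau=\sup_{0<\rho<1}\frac{\varphi(\rho^2)}{\rho\,\varphi(\rho)}.\tag{1}$$

For homogeneity the supremum is attained at $\rho=1/\sqrt2$. For the other two it is approached as $\rho\to1$. Lemma 1 below shows that no block is worse.

Our lower bound uses a matrix with many column partitions $Q_1,\dots,Q_t$. Each has a good matching row partition, but any single row partition loses nearly the factor (1) against most of them. Additional large samples determine which $Q_j$ must be used. They do so through a few features, and they cannot tell which of their features these are. Their fingerprints therefore fail to reveal $j$.

### 2.3 Related Approaches

**Clustering the two sides separately.** Puolamäki, Hanhijärvi and Garriga [17] proved the upper bounds $1+\sqrt2$ and $2$ for homogeneity and squared error, with access to the whole matrix. See [2, 12] for other objectives. The constants and Lemma 1 are thus not new. Our contribution is that they are the exact limit of sublinear fingerprints.

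**Sketches for clustering.** The squared-error variation of a set is a function of its pairwise distances, so that case of Theorem 1 also follows from random projection [1]. See [15] for sharper Euclidean results. The other two costs are not determined by pairwise distances. Charikar and Waingarten [4] sketch the optimal $\ell_p$ clustering cost, for $1\le p\le2$, in space polynomial in $k$, $1/\varepsilon$ and logarithmic factors. Like them, we sample coordinates of differences. Our guarantee covers every set of samples, has no dependence on $k$, and includes entropy.

### 2.4 Scope and Rest of Paper

Our results concern fingerprint length. The decoders search over partitions, and we make no running-time claim. The numbers $k,\ell$ are given, so we omit the model-selection penalty of [3].

Theorem 2 covers BitShred's bitvectors, whereas the positive results use different fingerprints. The lower-bound constants are very small, and the theorem does not contradict the experiments in [11]. We state the results in §3 and prove them in the Appendix.

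## 3. OVERVIEW OF THE RESULTS

### 3.1 Above the Threshold

For a set $C$ of samples, let $\mathrm{spread}(C)$ be the total cost of the sets $C\times\{f\}$ over all features $f$. Put $R(P)=\sum_{C\in P}\mathrm{spread}(C)$. Define $R'(Q)$ in the same way with rows and columns exchanged. By splitting, both are at most $\mathrm{cost}(P,Q)$.

**Lemma 1** (after [17]). $\mathrm{cost}(P,Q)\le\frac\tau2\,\big(R(P)+R'(Q)\big)$.

The scheme has three components.

- **GEN:** sample → fingerprint. It subsamples features at geometrically decreasing rates and stores a short syndrome for each rate.
- **SPREAD:** set of fingerprints → number. It picks a central sample, groups the others by their distance from it, and measures each group at its own rate.
- **CLUSTER:** fingerprints × $k$ → partition. It returns the partition into at most $k$ parts with the least total estimated spread.

**Theorem 1.** *Let $0<\varepsilon\le1/2$. There are fingerprints of $O(\lambda^3/\varepsilon^6)$ bits for homogeneity and squared error, and of $\lambda^{O(1/\varepsilon)}$ bits for entropy, such that for every corpus, with probability at least $0.9$:*

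*(a) SPREAD returns $(1\pm\varepsilon)\,\mathrm{spread}(C)$ for all sets $C$ of samples;*

*(b) for all $k$ and $\ell$, the output $P$ of CLUSTER satisfies $\mathrm{cost}_\ell(P)\le\frac{\tau}{1-\varepsilon}\,\mathrm{OPT}_{k,\ell}$.*

### 3.2 Below the Threshold

**Theorem 2.** *Fix one of the three costs, $\varepsilon,\delta\in(0,1)$, and an integer $K\ge1$. There are constants $s,k,\ell$ and $c_0>0$ such that the following holds for all large $U$. For every scheme with $m\le c_0U$ whose output has at most $Kk$ parts, there is a corpus of $s$ samples on which*

$$\Pr\big[\mathrm{cost}_{K\ell}(P)\le(\tau-\varepsilon)\,\mathrm{OPT}_{k,\ell}\big]<\delta.$$

Since $U$ bits describe a sample exactly, this is tight up to the constant.

### 3.3 Noisy Corpora

Suppose every sample has at most $N$ features, and call $\mathrm{OPT}_{k,\ell}/(sN)$ the *noise rate*. The corpora in Theorem 2 have very little noise. The next result shows that this is unavoidable for two of our costs.

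**Theorem 3.** *Consider homogeneity or squared error, and let $0<\varepsilon\le1/2$.*

*(a) Given $\ell$, $N$ and $\eta\in(0,1]$, there is a scheme with $m=O\big(\ell\lambda^3/(\varepsilon^5\eta)\big)$ that, with probability at least $0.9$, outputs a partition $P$ with at most $k$ parts and*

$$\mathrm{cost}_\ell(P)\le(1+\varepsilon)\,\mathrm{OPT}_{k,\ell}+\varepsilon\eta sN.$$

*In particular, its ratio is at most $1+2\varepsilon$ when the noise rate is at least $\eta$.*

*(b) There are constants $s,k,\ell$ and $c_1>0$, depending on $\varepsilon$, for which the following holds whenever $1/N\le\eta\le c_1$. A scheme that achieves ratio $\tau-\varepsilon$ with probability at least $1/2$, on all corpora with $U\le N$ and noise rate at least $\eta$, needs $m\ge c_1/\eta$.*

## 4. RELATED WORK

With access to the whole matrix, Fomin et al. [7] and Velingker et al. [19] give approximation schemes for closely related low-rank problems on binary matrices. Neumann and Miettinen [16] bicluster a stream of uncompressed rows, and de França [8] uses hashing in a co-clustering heuristic.

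The last step of our lower bound is the standard information argument for indexing [13]. The new ingredient is the matrix of Lemma 2. The proof of Theorem 3(a) follows the established pattern of sampling combined with dimension reduction, as used for coresets [10].

## 5. CONCLUSION

In the worst case, short fingerprints support the guarantee of clustering the two sides separately, and no better one. The required length jumps from polylogarithmic to linear at ratio $1+\sqrt2$ for homogeneity, and at ratio $2$ for entropy and squared error. We have not determined the noise tradeoff for entropy or the optimal dependence on $\varepsilon$ and $\ell$.

## APPENDIX

We use the following published facts.

**(F1)** [1] A random $\pm1$ matrix with $O(\varepsilon^{-2}\log 2n)$ rows, suitably scaled, preserves the squared norms of $n$ given vectors within $1\pm\varepsilon$ with probability at least $0.99$.

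**(F2)** (BCH syndromes; see [6].) There is an $\mathbb F_2$-linear map on subsets of $[U]$, with $O(B\log 2U)$ output bits, that is injective on sets of size at most $2B$.

**(F3)** [14, Theorem 4.12] Let $\sigma_f$ be independent uniform signs, $T$ a bounded set of vectors, $F$ convex and increasing, and $\psi$ an $L$-Lipschitz function with $\psi(0)=0$. Then

$$\mathbb E\,F\Big(\sup_{v\in T}\Big|\sum_f\sigma_f\psi(v_f)\Big|\Big)\le\mathbb E\,F\Big(2L\sup_{v\in T}\Big|\sum_f\sigma_fv_f\Big|\Big).$$

**(F4)** [5] For independent $Y_i$, we have $\sum_iI(M;Y_i)\le H(M)$. With divergence in nats, total variation distance is at most $\sqrt{\mathrm{KL}/2}$.

## A. PROOF OF LEMMA 1

Fix a block. Choose a row $x$ and a column $f$ of it uniformly and independently, and let $X$ be their entry. It suffices to prove

$$\varphi(\mathbb EX)\le\frac\tau2\,\kappa,\qquad\text{where }\kappa=\mathbb E\varphi(\mathbb E[X\mid x])+\mathbb E\varphi(\mathbb E[X\mid f]).$$

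For entropy, this is a rearrangement of $I(X;x)+I(X;f)\le H(X)$. For squared error, it is a rearrangement of $\mathrm{Var}\,\mathbb E[X\mid x]+\mathrm{Var}\,\mathbb E[X\mid f]\le\mathrm{Var}\,X$, which holds by orthogonality.

For homogeneity, assume by symmetry that $p=\mathbb EX\le1/2$. If $\kappa\ge\sqrt2-1$, then $\tau\kappa/2\ge1/2$ and we are done.

Otherwise, let $u(x)$ and $v(f)$ be the majority bits of the row and the column. Then $\kappa=\Pr[X\ne u]+\Pr[X\ne v]$. Put $a=\mathbb Eu$, $b=\mathbb Ev$ and $g=\sqrt{ab}$. By independence,

$$\kappa\ge\Pr[u\ne v]=a+b-2ab\ge2g(1-g).$$

Hence $g<1-1/\sqrt2$ or $g>1/\sqrt2$. The second case is impossible, since it would give $p\ge(a+b-\kappa)/2\ge g-\kappa/2>1/2$. In the first case,

$$p\le\Pr[u=v=1]+\kappa=g^2+\kappa\le\kappa\Big(1+\frac g{2(1-g)}\Big)\le\frac{1+\sqrt2}2\,\kappa.\qquad\blacksquare$$

## B. PROOF OF THEOREM 1

**Parameters.** The levels are $j=0,\dots,J-1$, where $J-1=\lceil\log_22U\rceil$.

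For $1\le c\le s$, put $\psi_c(n)=c\varphi(n/c)$ at the integers $0\le n\le c$. Interpolate linearly, and extend by zero outside $[0,c]$. This function is $L$-Lipschitz, where $L=\log_2(es)$ for entropy and $L=1$ otherwise.

Let $\beta=\varepsilon/(32L)$. For entropy, decrease $\beta$ to $(eJ)^{-4/\varepsilon}$ if that is smaller. Put $\zeta=\varepsilon\beta^2/32$, and let the integer $B$ be a sufficiently large constant multiple of $L^2\lambda/\zeta^2$.

**The fingerprint.** The shared random set $S_j$ contains each feature independently with probability $p_j=\min(1,B/2^j)$. For each $j$, sample $x$ stores the syndrome (F2) of $x\cap S_j$.

It also stores an $O(\lambda^2)$-bit projection (F1). With probability at least $0.99$, the projections give estimates for all pairs such that

$$|x\triangle z|\le\hat d(x,z)\le2|x\triangle z|.$$

The total length is $O(B\lambda^2)$, as claimed.

By Chernoff bounds, with probability at least $0.99$ we have $|(x\triangle z)\cap S_j|\le2B$ whenever $|x\triangle z|\le2^j$. The decoder then recovers $(x\triangle z)\cap S_j$ by adding the two syndromes.

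**A uniform sampling bound.** For a sample $z$ and a set $C'$ of samples, let $n_f(C')$ count the $x\in C'$ with $f\in x\triangle z$. We claim that, with probability at least $0.99$,

$$\Big|\frac1{p_j}\sum_{f\in S_j}\psi_c(n_f(C'))-\sum_f\psi_c(n_f(C'))\Big|\le\zeta\,|C'|\,2^j\tag{2}$$

for all $z,j,c$ and all sets $C'$ of at most $c$ samples within distance $2^j$ of $z$.

The error is zero if $p_j=1$ or $C'$ is empty. Otherwise fix $z,j,c$ and $c'=|C'|$, and let $\xi_f$ indicate $f\in S_j$. Let

$$X=\sup_{C'}\Big|\sum_f(\xi_f-p_j)\,\psi_c(n_f(C'))\Big|.$$

For convex increasing $F$, symmetrization followed by (F3), applied conditionally on $\xi$, gives

$$\mathbb EF(X)\le\mathbb EF\Big(2\sup_{C'}\Big|\sum_f\sigma_f\xi_f\psi_c(n_f(C'))\Big|\Big)\le\mathbb EF\Big(4L\sup_{C'}\Big|\sum_f\sigma_f\xi_fn_f(C')\Big|\Big).$$

The last sum is additive over the members of $C'$. Its supremum is therefore at most $c'\max_x|\sum_{f\in x\triangle z}\sigma_f\xi_f|$, where $x$ ranges over at most $s$ samples, each with $p_j|x\triangle z|\le B$.

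For $|\alpha|\le1$ we have $\mathbb Ee^{\alpha\sigma_f\xi_f}\le e^{p_j\alpha^2}$. Taking $F(u)=\exp(\alpha u/(4Lc'))$ gives $\mathbb EF(X)\le2se^{B\alpha^2}$. With $\alpha=\zeta/(8L)$, Markov's inequality yields

$$\Pr[X>\zeta c'B]\le2s\exp\big(-\zeta^2B/(64L^2)\big).$$

A union bound over the at most $s^3J$ choices of $z,j,c,c'$ proves (2). From now on, assume that all three events above hold.

**The estimator.** Given $C$ of size $c$, choose $z\in C$ minimizing $\hat M=\sum_{x\in C}\hat d(x,z)$. Write $n_f=n_f(C)$ and $\psi=\psi_c$.

By symmetry of $\varphi$, we have $\mathrm{spread}(C)=\sum_f\psi(n_f)$. Since $\varphi(p)\ge p(1-p)$, we also have $\mathrm{spread}(C)\ge\frac1{2c}\sum_{x,x'\in C}|x\triangle x'|$. Therefore

$$\sum_fn_f\le\hat M\le4\,\mathrm{spread}(C).\tag{3}$$

Let $j_0$ be the least level with $2^{j_0}\ge\hat M/(\beta^2c)$, or the top level if there is none. Let $C_{j_0}$ consist of the $x\in C$ with $\hat d(x,z)\le2^{j_0}$. For $j>j_0$, let $C_j$ consist of those with $2^{j-1}<\hat d(x,z)\le2^j$. At most $\beta^2c$ samples lie outside $C_{j_0}$.

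SPREAD returns

$$\sum_{j\ge j_0}\frac1{p_j}\sum_{f\in S_j}\psi(n_f(C_j)),$$

which it computes from the recovered differences.

**Sampling error.** If $j_0=0$, that level has no error. Otherwise $c\,2^{j_0}\le2\hat M/\beta^2$. Also $\sum_{j>j_0}|C_j|2^j\le2\hat M$. By (2) and (3), the output differs from $\sum_j\sum_f\psi(n_f(C_j))$ by at most

$$4\zeta\hat M/\beta^2\le\tfrac\varepsilon2\,\mathrm{spread}(C).$$

**Error from separating the levels.** Fix $f$. Write $n=n_f$ and $a_j=n_f(C_j)$, so that $\sum_ja_j=n$. The quantity $E_f=\sum_j\psi(a_j)-\psi(n)$ is nonnegative by concavity.

If $n\ge\beta c$, the Lipschitz bound gives

$$E_f\le2L\sum_{j>j_0}a_j\le2L\beta^2c\le2L\beta n.$$

Suppose $0<n<\beta c$. For homogeneity, $E_f=0$. For squared error, $E_f\le n^2/c\le\beta n$. For entropy, we use $a\log_2(c/a)\le\psi(a)\le a\log_2(ec/a)$ at integers $a$ to get

$$E_f\le\sum_ja_j\log_2\frac{en}{a_j}\le n\log_2(eJ)\le\frac\varepsilon4\,n\log_2\frac1\beta\le\frac\varepsilon4\,\psi(n).$$

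Summing over $f$ and using (3),

$$\sum_fE_f\le(8L\beta+\varepsilon/4)\,\mathrm{spread}(C)\le\tfrac\varepsilon2\,\mathrm{spread}(C).$$

This proves (a).

For (b), let $(P^*,Q^*)$ be optimal. By (a), $R(P)\le\frac{1+\varepsilon}{1-\varepsilon}R(P^*)$. Both $R(P^*)$ and $R'(Q^*)$ are at most $\mathrm{OPT}_{k,\ell}$. Applying Lemma 1 to $(P,Q^*)$ completes the proof. ∎

## C. PROOF OF THEOREM 2

### C.1 A Matrix with Many Incompatible Co-clusterings

By (1), we can fix a dyadic rational $\rho\in(0,1)$ with

$$\frac{\varphi(\rho^2)}{\rho\varphi(\rho)}>\tau-\frac\varepsilon2.$$

Let $r$ be its denominator. We will choose $t$ large and then $q$ large.

The *core matrix* has rows $x\in[q]^t$. Its columns are the arrays $\omega\in D=[r]^{t\times q}$, and we write $d=|D|$. Put $w_i(a)=\mathbf 1[\omega(i,a)\le\rho r]$. For uniform $\omega$, these are independent bits of mean $\rho$. The entry at $(x,\omega)$ is

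$$\prod_{i=1}^tw_i(x_i).$$

Let $Q_j$ group the arrays that agree at all $(i,a)$ with $i\ne j$. It has $\ell_0=r^{(t-1)q}$ equal parts. For a set $C$ of rows, the block formed with the $Q_j$-part of $\omega$ has density $\rho\theta_j$, where

$$\theta_j=\theta_j(C,\omega)=\mathbb E_{x\in C}\prod_{i\ne j}w_i(x_i),\qquad\mathbb E_\omega\theta_j=\rho^{t-1}.$$

Let $P_j$ group the rows that agree outside coordinate $j$. It has $q^{t-1}$ parts, and on each of them $\theta_j\in\{0,1\}$. Hence

$$\mathrm{cost}(P_j,Q_j)=V:=q^td\,\rho^{t-1}\varphi(\rho).$$

Say that a row partition $P$ *serves* $j$ if $\mathrm{cost}(P,Q)\le(\tau-\varepsilon)V$ for some refinement $Q$ of $Q_j$ with at most $2K\ell_0$ parts.

**Lemma 2.** *If $t$ and then $q$ are large enough, every $P$ with at most $2Kq^{t-1}$ parts serves at most $\delta t/3$ indices.*

*Proof.* Let $\Lambda=\lceil t^3/\rho^t\rceil$, and call a part $C$ *large* if $|C|\ge t\Lambda^t$. The other parts hold at most a fraction $2Kt\Lambda^t/q$ of the rows. This is at most $1/\sqrt t$ for large $q$.

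*Step 1: one large part.* Fix a large $C$. Call $(i,a)$ *rare* if $\Pr_{x\in C}[x_i=a]\le1/\Lambda$. Each coordinate has at most $\Lambda$ values that are not rare. So at most $\Lambda^t\le|C|/t$ rows of $C$ have no rare coordinate.

For every other row, let $i(x)$ be its first rare coordinate. Let $\mu_j$ be the fraction of $C$ with $i(x)=j$, so that $\sum_j\mu_j\le1$. Define

$$Z=\sum_{i,a}\Pr_{x\in C}[i(x)=i,\ x_i=a]\;w_i(a).$$

If $i(x)$ is defined and differs from $j$, then $\prod_{i\ne j}w_i(x_i)\le w_{i(x)}(x_{i(x)})$. Consequently,

$$\theta_j\le1/t+\mu_j+Z.$$

The coefficients in $Z$ sum to at most $1$, and each is at most $1/\Lambda$. Thus $\mathbb EZ\le\rho$ and $\mathrm{Var}\,Z\le1/\Lambda$. Chebyshev's inequality gives

$$\Pr[Z>\rho+1/t]\le t^2/\Lambda\le\rho^{t-1}/t.$$

Suppose $\mu_j\le1/\sqrt t$. Outside this event, $\theta_j\le\bar\theta:=\rho+3/\sqrt t$, and $\bar\theta\le1$ for large $t$. Concavity then gives $\varphi(\rho\theta_j)\ge\theta_j\varphi(\rho\bar\theta)/\bar\theta$. Since $\theta_j\le1$ always,

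$$\mathbb E_\omega\varphi(\rho\theta_j)\ge\Big(1-\frac1t\Big)\rho^{t-1}\,\frac{\varphi(\rho\bar\theta)}{\bar\theta}.\tag{4}$$

*Step 2: all parts.* Call a row *$j$-exceptional* if its part is not large or has $\mu_j>1/\sqrt t$. A large part has $\mu_j>1/\sqrt t$ for at most $\sqrt t$ indices. So the exceptional fraction, averaged over $j$, is at most $2/\sqrt t$.

By Markov's inequality, this fraction is at most $6/(\delta\sqrt t)$ for all but $\delta t/3$ indices. For these indices, (4) gives

$$\frac{\mathrm{cost}(P,Q_j)}V\ge\Big(1-\frac6{\delta\sqrt t}\Big)\Big(1-\frac1t\Big)\frac{\varphi(\rho\bar\theta)}{\bar\theta\,\varphi(\rho)}.$$

The right side tends to $\varphi(\rho^2)/(\rho\varphi(\rho))$. Fix $t\ge3$ so large that it exceeds $\tau-3\varepsilon/4$.

*Step 3: refinements.* Let $Q$ refine $Q_j$ and have at most $2K\ell_0$ parts. For uniform $\omega$, let $G$ and $G_0$ be its parts in $Q$ and $Q_j$. In nats,

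$$H(G\mid G_0)=H(G)-\ln\ell_0\le\ln2K.$$

The $q$ bits $w_j(a)$ are independent of each other and of $G_0$. By (F4), $\sum_aI(w_j(a);G\mid G_0)\le\ln2K$. Put $\rho_a(G)=\mathbb E[w_j(a)\mid G]$. The second part of (F4) and Jensen's inequality give

$$\frac1q\sum_a\mathbb E\,|\rho_a(G)-\rho|\le\sqrt{\frac{\ln2K}{2q}}.\tag{5}$$

The density of the block $C\times G$ is $\mathbb E_{x\in C}\big[\rho_{x_j}(G)\prod_{i\ne j}w_i(x_i)\big]$. It differs from the density of $C\times G_0$ by at most $\mathbb E_{x\in C}|\rho_{x_j}(G)-\rho|$.

Averaging over parts $C$ in proportion to their size makes $x_j$ uniform. So (5) bounds the average change in density over all entries. By uniform continuity of $\varphi$, the change in cost per entry tends to zero as $q\to\infty$, uniformly in $P$, $Q$ and $j$.

The quantity $V/(q^td)$ is positive and does not depend on $q$. For large $q$, therefore, $\mathrm{cost}(P,Q)\ge\mathrm{cost}(P,Q_j)-\varepsilon V/4$. Together with Step 2, this proves the lemma. ∎

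### C.2 Hiding the Index

Let $h=\log_2\ell_0$, which is an integer linear in $q$. Take $q$ large enough that $h\le q^{t-1}$ and $q>2$. Set

$$k=q^{t-1}+h,\qquad\ell=2\ell_0,\qquad W=6q^td,\qquad s=q^t+hW.$$

For each $j$, label the parts of $Q_j$ by distinct $h$-bit strings. This defines a map $g_j:D\to\{0,1\}^h$.

Let $n=\lfloor U/d\rfloor$, and identify $dn$ of the features with $D\times\mathbb Z_n$. A corpus is specified by positions $\pi:D\to\mathbb Z_n$ and a coloring $\chi:D\times\mathbb Z_n\to\{0,1\}^h$. Leftover features have color $0^h$. The features $(\omega,\pi(\omega))$ are called *active*. There are two kinds of samples.

- The $q^t$ *core samples* carry the core matrix on the active features and are zero elsewhere.
- For each $b\in[h]$ there are $W$ copies of an *anchor*, which consists of the features whose color has $b$-th bit $1$.

Let $Y(\omega)=\chi(\omega,\pi(\omega))$, and suppose $Y=g_j$.

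First, $\mathrm{OPT}_{k,\ell}\le V$. To see this, use $P_j$ on the core samples and one part for each anchor. Group the features by color and by whether they are active. Every block outside the core matrix is then constant.

Next, suppose $|P|\le Kk$, $|Q|\le K\ell$ and $\mathrm{cost}(P,Q)\le(\tau-\varepsilon)\mathrm{OPT}_{k,\ell}$. If a part of $Q$ contained two colors, some anchor would be nonconstant on it. Each copy of that anchor, taken alone, costs at least $1/2$ on that part. By splitting, the total cost would be at least $W/2\ge3V$, a contradiction.

So $Q$ refines $Q_j$ on the active features. Restricting to the core matrix cannot increase the cost. Hence

$$\text{if }Y=g_j\text{ and the decoder succeeds, its partition of the core samples serves }j.\tag{6}$$

### C.3 The Fingerprints Do Not Reveal the Index

Choose $\chi$ and $\pi$ uniformly and independently. Let $\Xi$ be all the randomness of the scheme. Let $M$ be the list of anchor fingerprints, which has $hWm$ bits and depends only on $(\chi,\Xi)$. The decoder's output is a function of $\Gamma=(\pi,\Xi,M)$.

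For $i\in\mathbb Z_n$, let $Y_i(\omega)=\chi(\omega,\pi(\omega)+i)$. Given $(\pi,\Xi)$, these are independent. The numbers $I(M;Y_i\mid\pi,\Xi)$ are all equal, because $\pi+i$ is uniform and determines $\pi$. Since $Y=Y_0$ is independent of $(\pi,\Xi)$, (F4) gives

$$I(\Gamma;Y)=I(M;Y\mid\pi,\Xi)\le hWm/n.$$

Each value of $Y$ has probability $\ell_0^{-d}$. Hence for every $j$, the law of $\Gamma$ given $Y=g_j$ has divergence at most $\ell_0^d\,hWm/n$ from its unconditional law.

All parameters except $m$, $n$ and $U$ are constants. So for a small enough $c_0$, the assumption $m\le c_0U$ makes the two laws $\delta/3$-close in total variation.

By Lemma 2, under the unconditional law there is an index $j$ that the output serves with probability at most $\delta/3$. Given $Y=g_j$, this probability is at most $2\delta/3$. By (6) and averaging, there is a corpus with $Y=g_j$ on which the success probability is below $\delta$. ∎

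## D. PROOF OF THEOREM 3

**Part (a).** We may assume that $\varepsilon$ is below a small absolute constant. Let $a_f\in\{0,1\}^s$ be column $f$. Let $\mathcal Y$ be the set of vectors in $[0,1]^s$ whose entries are fractions with denominator at most $sU$. Then $|\mathcal Y|\le2^{2\lambda s}$.

For $\mathbf y=(y_1,\dots,y_\ell)\in\mathcal Y^\ell$, put

$$e_{\mathbf y}(f)=\min_b\|a_f-y_b\|_2^2\in[0,s],\qquad E(\mathbf y)=\sum_fe_{\mathbf y}(f).$$

Then $\mathrm{cost}_\ell(P)$ is the minimum of $E(\mathbf y)$ over lists whose vectors are constant on the parts of $P$. For homogeneity, the vectors must also be binary.

We first divide $\mathcal Y$ into few classes. For a given $y$, a matrix $\Phi$ from (F1) with $n_0=O(\lambda/\varepsilon^2)$ rows preserves all the squared distances $\|a_f-y\|_2^2$ with probability at least $1/2$. By a union bound, as in [18], some list of $O(\lambda s)$ matrices contains such a matrix for every $y\in\mathcal Y$.

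Each $y$ that equals a column forms its own class. Classify every other $y$ by its first suitable matrix $\Phi$ and by the cell containing $\Phi y$ in a grid of mesh $\varepsilon/(sU\sqrt{n_0})$. The coordinates of $\Phi y$ are at most $s/\sqrt{n_0}$ in absolute value, so there are $2^{O(\lambda^2/\varepsilon^3)}$ classes.

Distinct members $y,y'$ of a class satisfy $\|\Phi(y-y')\|_2\le\varepsilon/(sU)$. Each is at distance at least $1/(sU)$ from every column. Their distances to any column therefore agree within a factor $1+O(\varepsilon)$.

Now let $B$ be a large constant multiple of $\ell\lambda^2/\varepsilon^5$. Let the shared set $S$ contain each feature independently with probability $p=\min(1,B/(\eta N))$. The fingerprint of $x$ lists $x\cap S$, truncated to $2B/\eta$ elements. With probability at least $0.99$, no list is truncated. The decoder then knows

$$\hat E(\mathbf y)=\frac1p\sum_{f\in S}e_{\mathbf y}(f).$$

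If $p=1$, this equals $E(\mathbf y)$. Otherwise, for each fixed $\mathbf y$, Chernoff's bound gives

$$\Pr\Big[\,|\hat E(\mathbf y)-E(\mathbf y)|>\varepsilon\big(E(\mathbf y)+\eta sN\big)\Big]\le2e^{-\varepsilon^2B/3}.$$

Take a union bound over all lists of $\ell$ class representatives. Replacing vectors by their representatives changes both $E$ and $\hat E$ by a factor $1+O(\varepsilon)$. So with probability at least $0.99$, every $\mathbf y$ satisfies

$$|\hat E(\mathbf y)-E(\mathbf y)|\le O(\varepsilon)\big(E(\mathbf y)+\eta sN\big).$$

The decoder minimizes $\hat E$ over all $P$ with at most $k$ parts and all lists admissible for $P$. Rescaling $\varepsilon$ proves (a).

**Part (b).** Take the corpora of Appendix C with $K=1$, $\delta=1/2$ and $U_1=\lfloor1/(4s\eta)\rfloor\le N$ features. Their core samples are distinct and number more than $k$, so $\mathrm{OPT}_{k,\ell}\ge1/2$.

Replace every feature by $\lfloor N/U_1\rfloor$ copies. By the formula for $\mathrm{cost}_\ell$ in part (a), this multiplies every $\mathrm{cost}_\ell(P)$ by the same factor. The new optimum is at least $N/(4U_1)\ge\eta sN$.

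A scheme for the new corpora is therefore a scheme for the old ones, with the same length and ratio. For small enough $\eta$, Appendix C gives $m>c_0U_1=\Omega(1/\eta)$. ∎
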